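# Sharp Rates for Quantized Corrupted Sensing with Oblivious Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized corrupted sensing asks for a structured signal from $m$ linear measurements that are mixed with structured corruption and noise, dithered, and rounded. Existing guarantees decay as $m^{-1/2}$ and charge the signal for the full complexity of the corruption. We determine the minimax signal error, up to constants, when signal and corruption are fixed before the sensing ensemble is drawn. For arbitrary norms with tangent cones of complexities $d_f$ and $d_g$, the noiseless error at resolution $\Delta$ is $\Delta\sqrt{d_f(d_f+d_g\log(em/d_g))}/m$, and the logarithm is necessary. If the corruption leaves a fraction $\alpha$ of the measurements untouched, the error is $\Delta d_f/(\alpha^2m)$, and a short sequence of convex programs attains it. In both cases we also find the sharp dependence on the noise level.

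## I. Introduction

In quantized corrupted sensing one observes

$$y=\mathcal Q(\Phi x^\star+\sqrt m\,v^\star+w+\tau).\tag{1}$$

Here $\Phi\in\mathbb R^{m\times n}$ is the sensing matrix, $x^\star$ the signal, $v^\star$ the corruption, $w$ noise with $\|w\|_\infty\le\epsilon$, and $\tau$ a uniform dither. The quantizer $\mathcal Q(t)=\Delta(\lfloor t/\Delta\rfloor+\frac12)$ acts entrywise. Two norms $f$ and $g$ describe the structures of $x^\star$ and $v^\star$. Let $d_f,d_g\ge1$ bound the squared Gaussian complexities of their tangent cones (see Section II).

Sun, Cui and Liu [1, Theorem 1] analyzed least squares under the constraints $f(x)\le f(x^\star)$ and $g(v)\le g(v^\star)$. For a fixed pair $(x^\star,v^\star)$ and $m\ge C(d_f+d_g)$, their bound is

$$\|\hat x-x^\star\|+\|\hat v-v^\star\|\le C(\Delta+\epsilon)\sqrt{\frac{d_f+d_g}{m}}\tag{2}$$

with high probability.

The two unknowns enter (2) symmetrically, but they do not enter (1) symmetrically. An entry of the corruption is seen once, whereas every measurement sees the signal. If a fixed fraction of the measurements is corrupted, then $d_g$ is proportional to $m$, and (2) does not even give consistency. This raises the question:

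*How accurately can the signal itself be recovered from (1), and how much of the error is really due to the corruption?*

### A. Model Assumptions and Contributions

We work in the setting of [1].

- The pair $(x^\star,v^\star)$ is fixed, and $\Phi,w,\tau$ are independent.
- The rows $\Phi_i$ are independent, centered and isotropic, with $\|\Phi_i\|_{\psi_2}\le K$.
- The $w_i$ are independent and centered, with $|w_i|\le\epsilon$.
- The $\tau_i$ are i.i.d. uniform on $(-\Delta/2,\Delta/2]$.

Our decoders use the dither and the parameters in the bounds below, which the Lasso of [1] does not need. We prove three results.

- **Arbitrary norms.** With $m\ge C(d_f+d_g)$ measurements, the signal can be recovered with error $O(\mathcal R_1)$, where
$$\mathcal R_1=\sqrt{\frac{\epsilon(\Delta+\epsilon)d_f}{m}}+\frac{\Delta\sqrt{d_f\big(d_f+d_g\log(em/d_g)\big)}}{m}.$$
This decoder is not computationally efficient in general.

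- **Sparse corruption at any level.** If at least $\alpha m$ entries of $v^\star$ vanish and $m\ge Cd_f/\alpha^2$, then $O(\log m)$ convex programs give error $O(\mathcal R_2)$, where
$$\mathcal R_2=\sqrt{\frac{\epsilon(\Delta+\epsilon)d_f}{\alpha^2m}}+\frac{\Delta d_f}{\alpha^2m}.$$
This covers both examples of [1] and lets the corrupted fraction tend to one.

- **Optimality.** Neither rate can be improved by more than a constant factor, whatever the decoder.

### B. Related Works

*Corrupted sensing.* Geometric guarantees without quantization appear in [2], [3]. The bound (2) extends the corruption-free analysis of [4]. Chen, Liu, Ding and Ng [5] made it uniform over structured pairs. Their rate agrees with (2) up to logarithmic factors.

*Fast rates under quantization.* Without corruption, errors of order $1/m$, in some cases up to logarithms, are known for consistent reconstruction [6], [7] and for regression with uniform noise [8]. Chen and Yuan [9] reach this order, up to logarithms, efficiently and uniformly over sparse signals. They also consider adversarial corruption, which necessarily leaves an error floor (Remark 3). Compton and Schramm [10] study adaptation to unknown i.i.d. noise, including smoothed uniform noise.

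*Oblivious outliers.* The Huber estimators of [12], [13] tolerate a vanishing fraction $\alpha$ of inliers. For an $s$-sparse signal and Gaussian $\Phi$, treating quantization as bounded noise in [13] gives error $O\big((\Delta+\epsilon)\sqrt{s\log n/(\alpha^2m)}\big)$. This is the closest result to our Theorem 2, which replaces the square root by the first power when $\epsilon=0$.

*Borrowed tools.* Losses that vanish inside the quantization cell are used in [11]. Summing out a nuisance parameter is the idea of integrated likelihood [15] and exponential weighting [16]. Our curvature bound is a small-ball argument [17]. The score (7) comes from the inversion formulas of uniform deconvolution [18], [19]. The lower bounds use soft covering [20] and lattice-valued outliers; the latter also appear in the computational lower bound of [14].

### C. Organization

Section II collects notation and known facts. Section III states the results and gives examples, and Section IV concludes. The proofs are in the appendices.

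## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for its unit ball. Constants $c,C,A_1,A_2,\dots$ are positive and depend only on $K$. We do not track this dependence.

### A. Convex Geometry and Geometric Measures

The tangent cone of $f$ at $x$ is $\mathcal T_f(x)=\{h: f(x+th)\le f(x)\text{ for some }t>0\}$. Put $\mathcal T_f=\mathcal T_f(x^\star)$ and $\mathcal K_f=\{x:f(x)\le f(x^\star)\}$, and define $\mathcal T_g,\mathcal K_g$ likewise. For a cone $\mathcal T$ and a standard Gaussian vector $G$, let

$$\|a\|_{\mathcal T}=\sup_{h\in\mathcal T\cap\mathbb B}|\langle a,h\rangle|,\qquad \gamma(\mathcal T)=\mathbb E\|G\|_{\mathcal T}.$$

Thus $d_f,d_g\ge1$ are any numbers with $\gamma^2(\mathcal T_f)\le d_f$ and $\gamma^2(\mathcal T_g)\le d_g$. Increasing them raises the confidence in the theorems below.

### B. High-Dimensional Probability

We use sub-Gaussian norms as in [22]. By Hölder's inequality there is $\kappa=\kappa(K)>0$ such that $\mathbb E|\langle\Phi_i,h\rangle|\ge\kappa\|h\|$ for all $h$. Since the rows are centered,

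$$\mathbb E(\pm\langle\Phi_i,h\rangle)_+\ge\kappa\|h\|/2.\tag{3}$$

### C. Some Useful Facts

**Fact 1 (Dithering [21]).** For any input $\bar y$ independent of $\tau$, the vector $z=\mathcal Q(\bar y+\tau)-\bar y-\tau$ is uniform on $[-\Delta/2,\Delta/2]^m$. It is independent of any collection of variables that contains $\bar y$ and is independent of $\tau$.

Consequently,

$$u:=y-\tau=\Phi x^\star+\sqrt m\,v^\star+\xi,\qquad \xi=w+z,$$

with $\Phi,w,z$ independent. Conversely, $u$ determines $(y,\tau)$.

**Fact 2 (Extended matrix deviation [3, Theorem 1]).** For a cone $\mathcal T\subset\mathbb R^n\times\mathbb R^m$, with probability at least $1-e^{-t^2}$, all unit vectors $(h,v)\in\mathcal T$ satisfy $\big|\|\Phi h+\sqrt m v\|-\sqrt m\big|\le C(\gamma(\mathcal T)+t)$.

**Fact 3 (Majorizing measures [22, Section 8.6]).** If $\|X\|_{\psi_2}\le M$ and $q\ge1$, then $(\mathbb E\|X\|_{\mathcal T}^q)^{1/q}\le CM(\gamma(\mathcal T)+\sqrt q)$. This applies to $X=\sum_ia_i\Phi_i$ with $M=C\|a\|$.

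**Fact 4 (Sudakov [22, Section 7.4]).** A $\frac12$-separated subset of $\mathcal T\cap\mathbb B$ has at most $\exp(C\gamma^2(\mathcal T))$ points.

**Fact 5 (Entropy and Fisher information [24]).** Let $\mathsf H$ denote differential entropy and $\mathsf J$ Fisher information. If a real variable $X$ has finite variance and entropy, and $G\sim N(0,1)$ is independent of it, then

$$\mathsf H(X+rG)-\mathsf H(X)=\tfrac12\int_0^{r^2}\mathsf J(X+\sqrt t\,G)\,dt.$$

Adding an independent variable does not increase $\mathsf J$.

## III. Main Results

### A. Recovery via an Integrated Lasso

We modify the constrained Lasso in two ways. The loss ignores residuals well inside the quantization cell, and the corruption is summed out rather than fitted. Set

$$p=\min\Big\{1,\ \frac\epsilon\Delta+A_1\frac{d_f+d_g\log(em/d_g)}m\Big\},\qquad \delta=\epsilon+p\Delta,\qquad a=\frac{(1-p)\Delta}2,$$

and let $L(t)=\sum_{i=1}^m(|t_i|-a)_+^2$ and $T=A_2\delta^2$. Before seeing the data, fix a maximal $\delta\sqrt p$-separated subset $\mathcal N$ of

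$$\mathcal V=\{v:\ g(v)=g(v^\star),\ \gamma^2(\mathcal T_g(v))\le d_g\}.$$

With $P$ denoting Euclidean projection, the decoder is

$$\hat x\in\arg\max_{x\in\mathcal K_f}\sum_{v\in\mathcal N}e^{-L(u-\Phi x-\sqrt m v)/T},\qquad \hat v=P_{\mathcal K_g}\Big(\frac{u-\Phi\hat x}{\sqrt m}\Big).\tag{4}$$

**Theorem 1 (Arbitrary norms).** *For suitable $A_1,A_2$, if $m\ge A_1(d_f+d_g)$, then with probability at least $1-2e^{-d_f}$,*

$$\|\hat x-x^\star\|\le C\mathcal R_1.\tag{5}$$

*With probability at least $1-2e^{-d_f}-e^{-d_g}$, also*

$$\|\hat v-v^\star\|\le C\mathcal R_1+C(\Delta+\epsilon)\sqrt{d_g/m}.\tag{6}$$

**Remark 1 (Comparison with [1]).** Since $d_g\log(em/d_g)\le m$, we have $\mathcal R_1\le3(\Delta+\epsilon)\sqrt{d_f/m}$. Hence (5) and (6) imply a bound of the form (2), from the same order of measurements. For fixed $d_f$, the bound (5) tends to zero even when $d_g$ is proportional to $m$.

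**Remark 2 (Quantization and noise).** In (2), $\Delta$ and $\epsilon$ are interchangeable. At the optimal rate they are not: the term of order $m^{-1/2}$ disappears when $\epsilon=0$. The corruption acts like additional noise of amplitude $\Delta d_g\log(em/d_g)/m$.

### B. Recovery via Convex Programs

Suppose that at least $\alpha m$ entries of $v^\star$ vanish, where $0<\alpha\le1$. The other entries are arbitrary. For $\delta>0$ define

$$\psi_\delta(t)=\frac\Delta2\sum_{l\ge0}\Big(e^{-|t-(l+\frac12)\Delta|/\delta}-e^{-|t+(l+\frac12)\Delta|/\delta}\Big).\tag{7}$$

This function can be evaluated in closed form by summing geometric series. Let

$$r_j=(3/2)^jA_3\mathcal R_2,\qquad \delta_j=\epsilon+A_4r_j,$$

and let $J\ge0$ be the least integer with $r_J\ge4(\Delta+\epsilon)/\kappa$. The decoder has three stages.

1. Independently for each $i\in[m]$, put $i$ in $I_j$ with probability $\pi_j=j(2/3)^j/12$ for $1\le j\le J$, and otherwise in $I_0$. Note that $\sum_{j\ge1}\pi_j\le\frac12$.
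2. Compute $x_J\in\arg\min_{x\in\mathcal K_f}\sum_{i\in I_0}|u_i-\langle\Phi_i,x\rangle|$.
3. For $j=J,\dots,1$, let $x_{j-1}$ solve
$$\max_x\ \sum_{i\in I_j}\psi_{\delta_j}\big(u_i-\langle\Phi_i,x_j\rangle\big)\langle\Phi_i,x\rangle\quad\text{s.t.}\quad x\in\mathcal K_f,\ \ \|x-x_j\|\le r_j/2.\tag{8}$$

The output is $\hat x=x_0$.

**Theorem 2 (Sparse corruption).** *For suitable $A_3,A_4$, if $m\ge Cd_f/\alpha^2$, then $J=O(\log m)$ and, with probability at least $1-8e^{-d_f}$,*

$$\|\hat x-x^\star\|\le A_3\mathcal R_2.$$

**Remark 3 (Oblivious and adversarial corruption).** Corrupting any fixed fraction below one costs only a constant factor in Theorem 2. No uniform guarantee can have this property. Indeed, the uncorrupted quantized measurements of two signals at distance $r$ differ in at most $mr/\Delta$ places on average. An adversary who sees $(\Phi,w,\tau)$ can erase these differences with $k$ corruptions when $r$ is a small multiple of $\Delta k/m$.

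#### Examples

Let $v^\star$ be $k$-sparse with $k<m$, and put $m'=(m-k)^2/m$. We apply Theorem 2 with $\alpha=1-k/m$ and the complexity bounds of [25].

**Corollary 1 (Sparse signal).** *Let $x^\star$ be $s$-sparse and $f=\|\cdot\|_1$. If $m'\ge Cs\log(en/s)$, then with high probability*

$$\|\hat x-x^\star\|\le C\sqrt{\frac{\epsilon(\Delta+\epsilon)s\log(en/s)}{m'}}+C\,\frac{\Delta s\log(en/s)}{m'}.$$

**Corollary 2 (Low-rank signal).** *Let $X^\star\in\mathbb R^{d\times d}$ have rank $\rho$, and let $f$ be the nuclear norm. If $m'\ge C\rho d$, then with high probability*

$$\|\hat X-X^\star\|_F\le C\sqrt{\frac{\epsilon(\Delta+\epsilon)\rho d}{m'}}+C\,\frac{\Delta\rho d}{m'}.$$

For instance, let $\epsilon=0$ and let $k$ be a small constant multiple of $m$. Then (2) is of order $\Delta$, while Corollary 1 gives $\Delta s\log(en/s)/m$.

### C. Lower Bounds

Here a decoder is any function of $(y,\tau,\Phi)$, possibly randomized. It may depend on the norms, the noise law and all parameters.

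**Theorem 3 (Optimality).** *Let $\Phi$ have i.i.d. $N(0,1)$ entries. Let $\mathcal X$ be a $\frac12$-separated set of unit vectors with $D=\log|\mathcal X|\ge20$, and evaluate $\mathcal R_1,\mathcal R_2$ at $d_f=D$. Each statement below holds for some i.i.d. symmetric noise bounded by $\epsilon$.*

*(a) If $m\ge D/\alpha^2$, there is $r\ge c\mathcal R_2$ with the following property. For every decoder, some $x^\star\in r\mathcal X$ and some $v^\star$ with at least $\alpha m$ zeros satisfy $\mathbb P(\|\hat x-x^\star\|\ge r/4)\ge\frac12$.*

*(b) If $d_g\ge8$ and $m\ge C(D+d_g)$, there are a norm $g$ and $r\ge c\mathcal R_1$ with the following property. For every decoder, some $x^\star\in r\mathcal X$ and some $v^\star$ with $g(v^\star)=1$ and $\gamma^2(\mathcal T_g(v^\star))\le d_g$ satisfy $\mathbb P(\|\hat x-x^\star\|\ge r/4)\ge\frac12$.*

*(c) Under the conditions of (b), there is a norm $g$ for which every decoder has $\|\hat v-v^\star\|\ge c(\Delta+\epsilon)\sqrt{d_g/m}$ with probability at least $\frac17$ for some such $v^\star$, even if $x^\star$ is known.*

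**Remark 4 (Matching the upper bounds).** Standard packings give $D\asymp d_f$ for the Euclidean sphere, for normalized $s$-sparse sign vectors, and for rank-$\rho$ matrices with equal nonzero singular values. In each case $f$ is constant on $\mathcal X$, so knowing $f(x^\star)$ does not help. Once $d_f$ and $d_g$ exceed an absolute constant, Theorem 1 is therefore minimax optimal over norms, and Theorem 2 and its corollaries are minimax optimal over their classes. A particular $g$ can be easier than the worst one, as Theorem 2 shows for the $\ell_1$ norm.

## IV. Conclusion

We have found the minimax signal error in the model of [1], both for arbitrary norms and for sparse corruption at every level. In the sparse case convex programming attains it. Whether an efficient decoder attains $\mathcal R_1$ for general norms remains open.

## Appendix A. Proofs of Main Results

We use four lemmas, which are proved in Appendix B.

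**Lemma 1.** *Let $I\subset[m]$, $r>0$ and $q\ge d_f$, and let the functions $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. With probability at least $1-e^{-q}$,*

$$\sup_{h\in\mathcal T_f\cap r\mathbb B}\Big|\sum_{i\in I}\big[\varphi_i(\langle\Phi_i,h\rangle)-\mathbb E\varphi_i(\langle\Phi_i,h\rangle)\big]\Big|\le Cr\sqrt{q|I|}.$$

**Lemma 2.** *For $R\ge\eta>0$, an $\eta$-separated subset of $\mathcal V$ has at most $\exp(Cd_g\log(2R/\eta))$ points in $v^\star+R\mathbb B$.*

**Lemma 3.** *Let $\beta(t)=e^{-|t|/\delta}$ and $S(t)=\int_0^t\beta$. Then $\mathbb E\psi_\delta(t+z_1)=S(t)$ for all $t$. Moreover, $|\psi_\delta|\le E\le\Delta+\delta$ for a $\Delta$-periodic function $E$ whose mean over a period is $\delta$.*

**Lemma 4.** *Let $0<\theta\le1$, and let $Z$ be integer-valued with $P_l:=\mathbb P(Z=l)=\theta\big(\frac{1-\theta}{1+\theta}\big)^{|l|}$, so that $Z=0$ if $\theta=1$. Let $U$ be uniform on $[-\frac12,\frac12]$. Let $V$ be standard Gaussian, or triangular with density $(1-|t|)_+$. If these variables are independent and $0<\sigma\le W/2$, then*

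$$\mathsf J\big(W(Z+U)+\sigma V\big)\le C\theta^2/(W\sigma).$$

### A. Proof of Theorem 1

We fix $A_2$ in Step 5 and take $A_1$ large afterwards. In Steps 1–4, the constants $c,C$ depend on neither.

**Step 1: Problem reduction.** The definition of $p$ and the assumption on $m$ give

$$pm\ge A_1\big(d_f+d_g\log(e/p)\big).\tag{9}$$

For $p<1$ this uses $p\ge d_g/m$. Put

$$\eta=\delta\sqrt{pm},\qquad \theta=\eta^2/T=pm/A_2,\qquad \mathcal E=\sqrt m(\mathcal N-v^\star)\subset\mathcal T_g.$$

For $b\in\mathcal E$ let $t_b=\xi-b$, and define

$$F(h)=\sum_{b\in\mathcal E}e^{-L(t_b-\Phi h)/T}.$$

The error $\hat h=\hat x-x^\star$ lies in $\mathcal T_f$ and satisfies $F(\hat h)\ge F(0)$.

Let $R=32\sqrt m(\Delta+\epsilon)$ and $\mathcal E_0=\mathcal E\cap R\mathbb B$. Since $p(\Delta+\epsilon)\le\delta\le\Delta+\epsilon$, we have $32\le R/\eta\le32p^{-3/2}$. Lemma 2 and (9) yield

$$\log|\mathcal E_0|\le Cpm/A_1.\tag{10}$$

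We may therefore take union bounds over $\mathcal E_0$ of events with failure probability $e^{-cpm}$. For large $A_1$, all events in Steps 2–4 hold together with probability at least $1-e^{-d_f}$.

**Step 2: Residuals at the true signal.** Condition on $w$. We have $|\xi_i|-a\le\delta$ and

$$\mathbb P(|\xi_i|>a)\le\min\{1,\ p+2\epsilon/\Delta\}\le3p.$$

By Chernoff's bound, $L(\xi)\le6\eta^2$ with probability at least $1-e^{-pm}$. Maximality of $\mathcal N$ gives $b_0\in\mathcal E$ with $\|b_0\|\le\eta$. The function $\sqrt L$ is the distance to $[-a,a]^m$, so it is 1-Lipschitz. Hence $L(t_{b_0})\le16\eta^2$, and

$$F(0)\ge e^{-16\theta}.\tag{11}$$

Let $I_b=\{i:|t_{b,i}|\ge a\}$. The $t_{b,i}$ are independent and uniform on intervals of length $\Delta$. So each $i$ lies in $I_b$ with probability at least $1-2a/\Delta=p$. Chernoff's bound and a union bound give $|I_b|\ge pm/2$ for all $b\in\mathcal E_0$.

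**Step 3: Lower bound on the loss.** Condition on $\xi$, which is independent of $\Phi$. Fix $b\in\mathcal E_0$ and let $\sigma_i\in\{\pm1\}$ be the sign of $t_{b,i}$. The function $(|t|-a)_+^2$ is convex, and it is quadratic on each side of $[-a,a]$. Therefore

$$L(t_b-\Phi h)\ge L(t_b)-\langle\nabla L(t_b),\Phi h\rangle+\sum_{i\in I_b}(-\sigma_i\langle\Phi_i,h\rangle)_+^2.$$

Apply (3) and Lemma 1 with $q=cpm$. With failure probability at most $e^{-cpm}$,

$$\sum_{i\in I_b}(-\sigma_i\langle\Phi_i,h\rangle)_+\ge\kappa|I_b|\,\|h\|/4\qquad\text{for all }h\in\mathcal T_f.$$

By Cauchy–Schwarz, the sum of squares is then at least $c_0pm\|h\|^2$, where $c_0=\kappa^2/32$.

Write $\nabla L(t_b)=2\sqrt{L(t_b)}\,\nu_b$ with $\|\nu_b\|=1$, and let $Y_b=\|\Phi^\top\nu_b\|_{\mathcal T_f}$. The linear term is at most $2\sqrt{L(t_b)}\,Y_b\|h\|$. The AM–GM inequality and a union bound give

$$L(t_b-\Phi h)\ge L(t_b)\Big(1-\frac{2Y_b^2}{c_0pm}\Big)+\frac{c_0pm}2\|h\|^2\qquad(b\in\mathcal E_0,\ h\in\mathcal T_f).\tag{12}$$

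By Fact 3, $\mathbb E[Y_b^{2j}\mid\xi]\le C^j(d_f+j)^j\le C^jj!\,e^{d_f+j}$. Summing the exponential series and enlarging the constant gives $C_0=C_0(K)$ with

$$\mathbb E\big[e^{Y_b^2/C_0}\,\big|\,\xi\big]\le e^{d_f}.\tag{13}$$

Markov's inequality and a union bound now give $Y_b^2\le c_0pm/4$ on $\mathcal E_0$. Hence

$$L(t_b-\Phi h)\ge L(t_b)/2\qquad(b\in\mathcal E_0,\ h\in\mathcal T_f).\tag{14}$$

**Step 4: Discarding poor candidates.** Let $\mathcal E_1=\{b\in\mathcal E_0:L(t_b)\le36\eta^2\}$. This set depends only on $\xi$. By (10) and (14), the set $\mathcal E_0\setminus\mathcal E_1$ contributes at most $|\mathcal E_0|e^{-18\theta}\le e^{-17\theta}$ to $F(\hat h)$.

By Fact 2, with probability at least $1-e^{-cm}$,

$$\|\Phi h+b\|\ge\|b\|/2\quad\text{and}\quad\|\Phi h\|\le2\sqrt m\|h\|\qquad(h\in\mathcal T_f,\ b\in\mathcal T_g).\tag{15}$$

Since $\|\xi\|+a\sqrt m\le R/32$, every $b\in\mathcal E\setminus\mathcal E_0$ then satisfies $L(t_b-\Phi\hat h)\ge\|b\|^2/16$. Group these $b$ into shells $j\eta<\|b\|\le(j+1)\eta$ with $j\ge32$. By Lemma 2 and (9), shell $j$ has at most $e^{j\theta}$ points. Each of them contributes at most $e^{-j^2\theta/16}\le e^{-2j\theta}$. Since $\theta\ge2$, the shells contribute at most $e^{-17\theta}$ in total.

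By (11), the two discarded parts sum to at most $F(0)/2$. Therefore

$$\sum_{b\in\mathcal E_1}e^{-L(t_b-\Phi\hat h)/T}\ge F(0)/2.\tag{16}$$

**Step 5: Averaging over the remaining candidates.** The weights $\mu_b=e^{-L(t_b)/T}/F(0)$ sum to one and do not depend on $\Phi$. This lets us average over the $Y_b$ instead of taking their maximum.

Choose $A_2=72C_0/c_0$. Then $2L(t_b)/(c_0pmT)\le1/C_0$ on $\mathcal E_1$, and (12) and (16) give

$$\exp\Big(\frac{c_0pm\|\hat h\|^2}{2T}\Big)\le2\sum_{b\in\mathcal E_1}\mu_b\,e^{Y_b^2/C_0}.$$

By (13) and Markov's inequality, the right side is at most $2e^{2d_f}$ with probability at least $1-e^{-d_f}$. Thus $\|\hat h\|^2\le C\delta^2d_f/(pm)$.

If $p<1$, then $\epsilon\le p\Delta$ and $\delta^2/p\le4p\Delta^2$. If $p=1$, then $\delta^2/p\le2\epsilon^2+2p\Delta^2$. In both cases

$$\frac{\delta^2}p\le4\epsilon(\Delta+\epsilon)+4A_1\Delta^2\,\frac{d_f+d_g\log(em/d_g)}m.$$

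This proves (5).

**Step 6: The corruption.** Since $\hat v$ is a projection onto a convex set containing $v^\star$,

$$\sqrt m\,\|\hat v-v^\star\|^2\le\langle\hat v-v^\star,\ \xi-\Phi\hat h\rangle.$$

By (15), $\|\hat v-v^\star\|\le\|\xi\|_{\mathcal T_g}/\sqrt m+2\|\hat h\|$. The entries of $\xi$ are independent, centered and bounded by $\Delta+\epsilon$. Fact 3 with $q=d_g$ and Markov's inequality give (6). ∎

### B. Proof of Theorem 2

Condition on $w$. Put $b_i=\sqrt m\,v_i^\star+w_i$ and $\mathcal G=\{i:|b_i|\le\epsilon\}$, so that $|\mathcal G|\ge\alpha m$. We choose $A_4\ge1$ first and $A_3\ge1$ afterwards.

**Step 1: Batch sizes.** Let $N_j=\pi_jm$ for $1\le j\le J$. Minimality of $J$ gives $r_j\le6(\Delta+\epsilon)/\kappa$. Hence, for some $C'=C'(K,A_4)$,

$$\frac{\delta_j(\Delta+\delta_j)}{r_j^2}\le C'\Big(\frac{\epsilon(\Delta+\epsilon)}{r_j^2}+\frac\Delta{r_j}\Big)\le\frac{2C'}{A_3}\Big(\frac23\Big)^j\frac{\alpha^2m}{d_f}.$$

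With $\Lambda=A_3/(24C')$, which we can make as large as we wish, this reads

$$N_j\ge\Lambda\,jd_f\,\frac{\delta_j(\Delta+\delta_j)}{\alpha^2r_j^2}.\tag{17}$$

Since $\delta_j\ge r_j$, it implies $\alpha N_j\ge\Lambda jd_f$. By Chernoff's bound,

$$|I_j|\le2N_j,\qquad|I_j\cap\mathcal G|\ge\alpha N_j/2$$

with failure probability at most $2e^{-jd_f}$. Likewise, $|I_0\cap\mathcal G|\ge\alpha m/4$ with failure probability at most $e^{-d_f}$. Fix a partition with all these properties.

**Step 2: Initialization.** Condition on $(z_i)_{i\in I_0}$. Let $\bar r=4(\Delta+\epsilon)/\kappa$ and

$$H(h)=\sum_{i\in I_0}\big(|b_i+z_i-\langle\Phi_i,h\rangle|-|b_i+z_i|\big).$$

Every summand has nonnegative mean by Jensen's inequality. For $i\in\mathcal G$ and $\|h\|=\bar r$, the mean is at least $\kappa\bar r-2(\Delta+\epsilon)=\kappa\bar r/2$. By Lemma 1, with probability at least $1-e^{-d_f}$,

$$H(h)\ge\bar r\big(\kappa\alpha m/8-C\sqrt{md_f}\big)>0\qquad(h\in\mathcal T_f,\ \|h\|=\bar r).$$

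As $H$ is convex and $H(0)=0$, it follows that $\|x_J-x^\star\|\le\bar r\le r_J$.

**Step 3: The score points towards the signal.** Fix $j\ge1$ and condition on the batches already used. They determine $h=x_j-x^\star\in\mathcal T_f$, and they are independent of $(\Phi_i,z_i)_{i\in I_j}$. Assume $\|h\|\le r_j$. We drop the subscript $j$ from $I,N,r,\delta$ and set

$$s_i=\langle\Phi_i,h\rangle,\quad t_i=b_i+z_i-s_i,\quad\Psi=\sum_{i\in I}\psi_\delta(t_i)\Phi_i,\quad B=\sum_{i\in I}\beta(b_i).$$

Since $\delta\ge\epsilon$, we have $B\ge\alpha N/(2e)$.

We first bound the bias. By Lemma 3 and $\mathbb E\Phi_i=0$,

$$\mathbb E\Psi=\sum_{i\in I}\mathbb E\big[(S(b_i-s_i)-S(b_i))\Phi_i\big].$$

The function $\log\beta$ is $(1/\delta)$-Lipschitz, so

$$|S(b-s)-S(b)+\beta(b)s|\le\beta(b)\,s^2e^{|s|/\delta}/\delta.$$

Isotropy gives $\mathbb E[s_i\Phi_i]=h$, and $\|\mathbb E[X\Phi_i]\|\le(\mathbb EX^2)^{1/2}$ for any real variable $X$. Since $\|s_i\|_{\psi_2}\le Kr$ and $\delta\ge A_4r$,

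$$\|\mathbb E\Psi+Bh\|\le CBr/A_4.\tag{18}$$

We next bound the fluctuation. Let $E_i=E(t_i)$. Given $\Phi$, the $t_i$ are independent and uniform modulo $\Delta$. Hence the $E_i$ are i.i.d. and *independent of $\Phi$*.

Let $q=jd_f$ and let $\varepsilon_i$ be independent random signs. Symmetrization, the contraction principle [23, Theorem 4.4] and Fact 3 give

$$\big(\mathbb E\|\Psi-\mathbb E\Psi\|_{\mathcal T_f}^q\big)^{1/q}\le2\Big(\mathbb E\Big\|\sum_{i\in I}\varepsilon_iE_i\Phi_i\Big\|_{\mathcal T_f}^q\Big)^{1/q}\le C\sqrt q\,\Big\|\sum_{i\in I}E_i^2\Big\|_{L^q}^{1/2}.$$

The $E_i^2$ are bounded by $(\Delta+\delta)^2$ and have mean at most $\delta(\Delta+\delta)$. By Bernstein's inequality,

$$\Big\|\sum_{i\in I}E_i^2\Big\|_{L^q}\le C\big(N\delta(\Delta+\delta)+q(\Delta+\delta)^2\big).$$

By (17) and $\delta\ge r$, the first term dominates. Markov's inequality and (17) then give, with probability at least $1-e^{-jd_f}$,

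$$\|\Psi-\mathbb E\Psi\|_{\mathcal T_f}\le C\sqrt{qN\delta(\Delta+\delta)}\le CBr/\sqrt\Lambda.\tag{19}$$

Taking $A_4$ and then $A_3$ large, (18) and (19) yield $\|\Psi/B+h\|_{\mathcal T_f}\le r/24$.

**Step 4: Contraction.** Let $h'=x_{j-1}-x^\star\in\mathcal T_f$, so that $\|h'\|\le3r/2$. The point $x^\star+h/2$ is feasible in (8), hence $\langle\Psi,h'-h/2\rangle\ge0$. By Step 3,

$$\langle h,h'\rangle-\tfrac12\|h\|^2\le\frac r{24}\Big(\|h'\|+\tfrac12\|h\|\Big)\le\frac{r^2}{12}.$$

Therefore

$$\|h'\|^2=\|h'-h\|^2+2\langle h,h'\rangle-\|h\|^2\le\frac{r^2}4+\frac{r^2}6<\Big(\frac{2r}3\Big)^2=r_{j-1}^2.$$

By induction, $\|x_0-x^\star\|\le r_0=A_3\mathcal R_2$. The total failure probability is at most $2e^{-d_f}+3\sum_{j\ge1}e^{-jd_f}\le8e^{-d_f}$. Finally, $\mathcal R_2\ge(\Delta+\epsilon)/m$ gives $J=O(\log m)$. ∎

### C. Proof of Theorem 3

By Fact 1, a decoder is a function of $(u,\Phi)$.

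**Step 1: Problem reduction.** Let $x^\star$ be uniform on $r\mathcal X$. Suppose $u=\Phi x^\star+\zeta$, where $\zeta$ has i.i.d. entries and is independent of $(\Phi,x^\star)$. Each $\langle\Phi_i,x^\star\rangle$ is $N(0,r^2)$. By subadditivity of entropy and Fact 5, the mutual information satisfies

$$\mathsf I(x^\star;u,\Phi)=\mathsf H(u\mid\Phi)-\mathsf H(\zeta)\le\frac m2\int_0^{r^2}\mathsf J(\zeta_1+\sqrt t\,G)\,dt.\tag{20}$$

Suppose the right side is at most $D/4$. Fano's inequality then shows that every decoder has $\|\hat x-x^\star\|\ge r/4$ with probability at least $\frac34-\frac{\log2}D\ge0.7$.

**Step 2: Proof of (a).** Let $\theta=\min\{1,2\alpha\}$ and $\sqrt m\,v_i^\star=WZ_i$, with i.i.d. $Z_i$ as in Lemma 4. We use two instances.

First take $w=0$, $W=\Delta$ and $r=c\Delta D/(\alpha^2m)\le\Delta/2$. Lemma 4 with Gaussian $V$ bounds the integrand in (20) by $C\alpha^2/(\Delta\sqrt t)$. So (20) is at most $Cm\alpha^2r/\Delta\le D/4$.

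Second, for $\epsilon>0$, take $W=\max\{\Delta,\epsilon\}$ and $w_i=\epsilon U_i+\frac\epsilon2V_i$, with $U_i$ uniform and $V_i$ triangular as in Lemma 4. Then $|w_i|\le\epsilon$. The variable $\zeta_1=WZ_1+w_1+z_1$ is that of Lemma 4 with $\sigma=\epsilon/2$, plus an independent variable. So (20) is at most $Cm\alpha^2r^2/(\epsilon(\Delta+\epsilon))$. This is at most $D/4$ for $r=c\sqrt{\epsilon(\Delta+\epsilon)D/(\alpha^2m)}$.

The larger of the two radii is at least $c\mathcal R_2$. The random $v^\star$ has fewer than $\alpha m$ zeros with probability at most $e^{-\alpha m/4}\le e^{-5}$. Hence some fixed admissible pair has failure probability at least $\frac12$.

**Step 3: A corruption that imitates noise.** For (b), put

$$\ell=\lfloor d_g/4\rfloor\ge2,\qquad M=(m/\ell)^{1/8},\qquad R=\Delta\sqrt\ell,\qquad\sigma=\frac{\Delta\ell\log M}{8m}\le\frac\Delta2.$$

By the assumption on $m$, the number $M$ exceeds a large absolute constant.

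Take a maximal $1/(2M)$-separated subset of the ball of radius $\frac12$ in $\mathbb R^{\ell-1}$. Its size $N$ satisfies $M^{\ell/2}\le N\le(3M)^\ell$. Lift it to the upper unit hemisphere of $\mathbb R^\ell$, multiply by $R$, and pad with zeros. This gives $a_1,\dots,a_N\in\mathbb R^m$ of norm $R$ such that the $2N$ points $\pm a_j$ are $R/(2M)$-separated.

Let $b_j=a_j+\sigma V^{(j)}$, where the vectors $V^{(j)}\in\mathbb R^m$ are independent and have i.i.d. triangular entries. Let $\varrho$ be the density of $b_j+z$ for a uniformly random index $j$, given the $V^{(j)}$. Its expectation $\bar\varrho$ is the density of $a_j+\sigma V+z$, where the triangular vector $V$ is independent of $j$.

At each point, $\varrho$ is an average of $N$ independent variables in $[0,\Delta^{-m}]$. So its variance is at most $\Delta^{-m}\bar\varrho/N$. Both densities are supported in the product of a ball of radius $2R$ in $\mathbb R^\ell$ and a cube of side $\Delta+2\sigma$. This set has volume at most

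$$(9\Delta)^\ell(\Delta+2\sigma)^{m-\ell}\le\Delta^m9^\ell M^{\ell/4}.$$

By Cauchy–Schwarz,

$$\mathbb E\int|\varrho-\bar\varrho|\le\big(9^\ell M^{\ell/4}/N\big)^{1/2}\le(9M^{-1/4})^{\ell/2}\le0.1.$$

Fix $b_1,\dots,b_N$ for which $\int|\varrho-\bar\varrho|\le0.1$.

**Step 4: Construction of the norm.** Let $\mathcal S=\{\pm b_j\}_{j\le N}\cup\sigma\mathbb B$, and let $g$ have unit ball $\operatorname{conv}(\mathcal S)/\sqrt m$. Put $\eta=\sigma\sqrt m=\frac18RM^{-4}\log M$, so that $\|b_j-a_j\|\le\eta$.

For $\|a'\|=R$ we have $\langle a_j,a_j-a'\rangle=\|a_j-a'\|^2/2$. Hence every $b\in\mathcal S\setminus\{b_j\}$ satisfies

$$\langle a_j/R,\ b_j-b\rangle\ge\frac R{8M^2}-2\eta\ge\frac R{16M^2}.$$

For $b\in\sigma\mathbb B$ the left side is even at least $R-2\eta$. Thus $v_j=b_j/\sqrt m$ has $g(v_j)=1$. Moreover, every $h\in\mathcal T_g(v_j)$ is a finite sum $\sum_b\lambda_b(b-b_j)$ with $\lambda_b\ge0$ and $\sum_b\lambda_b\le16M^2\|h\|/R$.

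Write $G=G'+G''$, where $G'$ consists of the first $\ell$ coordinates. Since $\langle G'',a_i\rangle=0$ for all $i$,

$$\begin{aligned}\gamma(\mathcal T_g(v_j))&\le\mathbb E\|G'\|+\frac{32M^2}R\,\mathbb E\sup_{b\in\mathcal S}|\langle G'',b\rangle|\\&\le\sqrt\ell+\frac{32M^2\eta}R\big(\sqrt{2\log(2N)}+1\big)\le2\sqrt\ell\le\sqrt{d_g}.\end{aligned}$$

So every $v_j$ is admissible.

**Step 5: Proof of (b).** Take $w=0$ and $v^\star$ uniform on $\{v_j\}$. Then $u-\Phi x^\star$ has density $\varrho$ and is independent of $(\Phi,x^\star)$. Replacing $\varrho$ by $\bar\varrho$ changes every probability by at most $0.1$.

In the modified model, reveal $a_j$ to the decoder. This gives the model of Step 1 with $\zeta_i=\sigma V_i+z_i$. Lemma 4 with $\theta=1$ bounds (20) by $Cmr^2/(\Delta\sigma)$. So the failure probability in the original model is at least $0.6$ for

$$r=c\sqrt{\frac{\Delta\sigma D}m}\ge c'\,\frac{\Delta\sqrt{Dd_g\log(em/d_g)}}m.$$

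The other two contributions to $\mathcal R_1$ follow from Step 2 with $\alpha=1$, after adding the fixed and known corruption $v_1$. Choosing the largest of the three radii proves (b).

**Step 6: Proof of (c).** Split $v=v'+v''$ as in Step 4, and let $g(v)$ be a multiple of $\|v'\|+\sqrt m\|v''\|$. At a point with $v''=0$, descent directions satisfy $\sqrt m\|h''\|\le\|h'\|$. So the tangent cone has $\gamma\le\sqrt\ell+1\le\sqrt{d_g}$.

Let the first $\ell$ entries of $\sqrt m\,v^\star$ be independent random signs times $t=\max\{\Delta,2\epsilon\}/4$, and let the others vanish. Scale $g$ so that $g(v^\star)=1$, and let the $w_i$ be uniform on $[-\epsilon,\epsilon]$.

The laws of $\xi_i+t$ and $\xi_i-t$ have total variation distance at most $\frac12$. Every decoder therefore gets each sign wrong with probability at least $\frac14$. It follows that, with probability at least $\frac17$, at least $\ell/8$ signs are wrong. In that case $\|\hat v-v^\star\|\ge t\sqrt{\ell/(8m)}$. ∎

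## Appendix B. Proofs of the Lemmas

**Proof of Lemma 1.** By symmetrization and the contraction inequality [23, Theorem 4.12], the $L^q$ norm of the supremum is at most $4r$ times that of $\|\sum_{i\in I}\varepsilon_i\Phi_i\|_{\mathcal T_f}$. Fact 3 bounds the latter by $C\sqrt{q|I|}$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 2.** Since $g$ is constant on $\mathcal V$, every $v\in\mathcal V$ and $r>0$ satisfy

$$\mathcal V\cap(v+r\mathbb B)\subset v+r\big(\mathcal T_g(v)\cap\mathbb B\big).$$

By Fact 4, the left side is covered by $e^{Cd_g}$ balls of radius $r/2$ with centers in $\mathcal V$. Start from $v^\star+R\mathbb B$ and repeat this $\lceil\log_2(R/\eta)\rceil+2$ times. The final balls have radius at most $\eta/4$, so each contains at most one point of the separated set. ∎

**Proof of Lemma 3.** Integrate (7) term by term over $[t-\Delta/2,t+\Delta/2]$ and divide by $\Delta$. The result is

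$$\frac12\sum_{l\ge0}\Big(\int_{t-(l+1)\Delta}^{t-l\Delta}\beta-\int_{t+l\Delta}^{t+(l+1)\Delta}\beta\Big)=\frac12\Big(\int_{-\infty}^t\beta-\int_t^\infty\beta\Big)=S(t).$$

Take $E(t)=\frac\Delta2\sum_{l\in\mathbb Z}\beta(t-(l+\frac12)\Delta)$. It is periodic and dominates $|\psi_\delta|$, and its mean is $\frac12\int\beta=\delta$. Comparing each monotone half of the sum with an integral gives $E\le\frac12(2\Delta+\int\beta)=\Delta+\delta$. ∎

**Proof of Lemma 4.** Let $\nu$ be the density of $\sigma V$, and put

$$t_l=(l+\tfrac12)W,\qquad\underline\nu(t)=\min\Big\{\int_{t-\sigma}^t\nu,\ \int_t^{t+\sigma}\nu\Big\}.$$

The density in question is $\phi(t)=W^{-1}\sum_lP_l\int_{t-t_l}^{t-t_{l-1}}\nu$. Since $W\ge2\sigma$,

$$\phi(t)\ge\frac1W\sum_l(P_l+P_{l+1})\,\underline\nu(t-t_l),\qquad\phi'(t)=\frac1W\sum_l(P_{l+1}-P_l)\,\nu(t-t_l).$$

We have $|P_{l+1}-P_l|=\theta(P_l+P_{l+1})$. Cauchy–Schwarz therefore gives

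$$\int\frac{\phi'^2}\phi\le\frac{2\theta^2}W\int_{\{\nu>0\}}\frac{\nu^2}{\underline\nu}.$$

By scaling, the last integral is $1/\sigma$ times its value at $\sigma=1$. That value is finite, because $\underline\nu(t)\ge\nu(|t|+1)$ in the Gaussian case and $\underline\nu\ge\nu^2/2$ in the triangular case. ∎
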